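\documentclass[journal]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,algorithm,algpseudocode,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Reg}{\mathcal{R}_s}
\newcommand{\Vio}{\mathcal{R}^{h}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\sgn}{\operatorname{sign}}
\newcommand{\qed}{\hfill$\square$}
\allowdisplaybreaks

\begin{document}
\title{Minimax Regret of Online Distributed Optimal Power Flow with Exact Power Balance on Every Network}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the distributed DC optimal power flow problem in which each generator learns its cost only after committing its output, and information travels one line per round. Chatterjee and Kalaimani obtained $O(\sqrt T)$ static regret and $O(\sqrt T)$ constraint violation, assuming that their dual iterates stay bounded. We remove that assumption, reduce the violation to zero in every round, and determine the best regret compatible with exact balance. For long horizons, on every connected network and for every capacity profile, this regret is $\Theta(LC\,\Gamma_{1/2}\sqrt T)$ for convex costs and $\Theta(L^2\sigma^{-1}n\,\Gamma_1\ln T)$ for $\sigma$-strongly convex costs. Here $L$ bounds the marginal costs, $C$ is the total capacity, $n$ is the number of generators, and the hidden constants depend only on the load factor. The invariants $\Gamma_\alpha$ are the sum of a transport cost and an averaging time. They can be polynomially smaller than the factors given by the diameter or the spectral gap, and on planar grids they reduce to mean distances. If a per-round imbalance of order $1/\sqrt t$ is tolerated, a second algorithm with scalar messages removes the network from the regret altogether.
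\end{abstract}

\section{Introduction}
\IEEEPARstart{R}{enewable} generation and spot markets make the cost of producing power hard to forecast, so a dispatch must often be fixed before its cost is known. Online convex optimization \cite{zink} models this situation. It judges a policy by its \textit{regret}, the excess cost over the best fixed decision in hindsight.

Optimal power flow (OPF) adds two difficulties. Generation must equal load, which couples all generators through an equality constraint. Also, each cost is observed at one bus, and distant buses hear of it late. A generator that reacts to fresh information upsets the balance unless another generator knows enough to compensate in the same round.

Chatterjee and Kalaimani \cite{ck} formulated this problem for the DC model and let the balance hold only in the long run. On $N$ buses, their primal-dual method has regret $O(\sqrt T)$, with a coefficient of order at least $N^2$, and signed cumulative violation $O(N\sqrt T)$. Their analysis assumes that the multipliers and angles generated by the method remain bounded. We ask for balance in every round, and we find what this requirement costs on each individual network.

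\subsection{Related Work}
Distributed online optimization with coupled constraints is usually treated by primal-dual methods \cite{lz,lyx,ylxj}, with a recent application to dispatch in \cite{zwl}. Pan et al.\ \cite{pan} report $O(\sqrt T)$ regret and $O(\sqrt T)$ violation without cancellation, when agents exchange estimates of the whole decision vector. In these works the violation bound grows with $T$. Bounded violation is known for a single learner \cite{yn}, and methods that are feasible at every iteration are known for offline resource allocation \cite{hss,wmj,wzcg}.

The sharpest known dependence on the network comes from the consensus problem, which has no coupling constraint. With spectral gap $\rho$, Wan et al.\ \cite{wan} obtain regret $O(N\rho^{-1/4}\sqrt{T\ln N})$ for convex costs and $O(N\rho^{-1/2}\ln N\ln T)$ for strongly convex costs, with nearly matching lower bounds on a particular topology. See \cite{yang} for compressed messages. For our problem there is also a simple baseline. If all gradients are relayed and every bus runs the same delayed learner \cite{wo}, then balance is exact and the regret is $O(LC\sqrt{DT})$, where $D$ is the diameter. We show that neither $\rho$ nor $D$ determines the answer. We know of no earlier network-dependent regret lower bound for this problem.

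Several ingredients are borrowed. Balance-preserving pairwise exchanges go back to \cite{hss}. Regularized leaders with delayed information are studied in \cite{hsieh}, and the quadratic surrogate is from \cite{hak}. Deducing concentration from local polynomials follows \cite{cgy}, and approximating the averaging projection by local operators is a theme of coarse geometry \cite{lnsz}. Our hard instances use conditional expectations of a shadow price, in the spirit of team theory \cite{gr}, along with the blocking of \cite{wo} and recentred quadratics as in \cite{abrt}. The planar estimate adapts an argument from average-distortion embeddings \cite{rab}.

\subsection{Contributions and Outline}
\begin{enumerate}
\item We give a distributed algorithm with zero violation in every round. Its regret is $O(LC\,\Gamma_{1/2}\sqrt T)$ for convex costs (Theorem~\ref{th:cvx}) and logarithmic for strongly convex costs, such as uniformly curved quadratics (Theorem~\ref{th:sc}). Nothing is assumed about its iterates.
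\item We prove matching lower bounds on every network, against all randomized policies with messages of any size (Theorem~\ref{th:low}).
\item With one scalar per message, we obtain regret $5LC\sqrt T$ on every network, together with $O(\sqrt T)$ violation without cancellation (Theorem~\ref{th:free}).
\end{enumerate}
Section~\ref{s:pre} defines the invariant, and Section~\ref{s:form} states the problem. The algorithms are in Section~\ref{s:alg} and their analysis is in Section~\ref{s:reg}. Section~\ref{s:ex} evaluates the bounds on examples, and Section~\ref{s:con} concludes. The lemmas are proved in the Appendix.

\section{Preliminaries}\label{s:pre}
\subsection{Notations}
We write $\|\cdot\|$ for the Euclidean norm and the induced operator norm, and $\mathbb P_I$ for projection onto an interval $I$. For a probability vector $\mu$, let $\mu(A)=\sum_{i\in A}\mu_i$, let $\sqrt\mu$ be its entrywise square root, and put $J_\mu=\sqrt\mu\sqrt\mu^{\top}$. Throughout, $\alpha\in\{1/2,1\}$.

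\subsection{Convex Analysis and Probability}
We use the following standard facts.

\textit{Be-the-leader} \cite{kv}. If $y_t$ minimizes $\sum_{u=0}^t\phi_u$ over a set for each $t$, then $\sum_{t=0}^T\phi_t(y_t)\le\sum_{t=0}^T\phi_t(y)$ for every $y$ in the set.

\textit{Kantorovich--Rubinstein duality.} On a finite metric space, the least expected distance over couplings of $\nu$ and $\mu$ equals the maximum of $\sum_i(\nu_i-\mu_i)\psi_i$ over $1$-Lipschitz $\psi$.

\textit{Khintchine's inequality} \cite{sz}. For independent uniform signs $\epsilon_b$, we have $\E|\sum_b\epsilon_ba_b|\ge\|a\|/\sqrt2$. Conditioning on absolute values gives, for i.i.d.\ symmetric $Y_b$,
\begin{equation}\label{khin}
\E|Y_1+\dots+Y_m|\ge\sqrt{m/2}\;\E|Y_1|.
\end{equation}

\subsection{Graph Theory}
Let $\mathcal G=(\mathcal V,\mathcal E)$ be a connected undirected graph on $N$ vertices, with hop distance $d$ and diameter $D\le N-1$. A matrix $M$ is \textit{$r$-local} if $M_{ij}=0$ whenever $d(i,j)>r$.

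A \textit{hub} $(\mu,M,r)$ consists of a probability vector $\mu$ on $\mathcal V$, an integer $r\ge1$, and a symmetric $r$-local matrix $M$ with $M\sqrt\mu=\sqrt\mu$ and $\|M-J_\mu\|\le1/2$. Entries of $M$ may be negative. For every integer $m\ge0$, the power $M^m$ is $mr$-local and
\begin{equation}\label{pow}
\|M^m-J_\mu\|\le2^{-m}.
\end{equation}
For a probability vector $\nu$ on $\mathcal V$, define
\begin{equation}\label{gamma}
\Gamma_\alpha(\nu)=\min\Big\{\sum_{i,k}\Pi_{ik}\,d(i,k)^\alpha+r^\alpha\Big\}.
\end{equation}
The minimum is over hubs $(\mu,M,r)$ and couplings $\Pi$ with first marginal $\nu$ and second marginal $\mu$. It is attained by compactness, since $r\le D$ suffices. Thus $\Gamma_\alpha$ charges for moving $\nu$ to a hub and for averaging on that hub. A point mass $\mu$ with $M=J_\mu$ and $r=1$ is always a hub.

\section{Problem Formulation}\label{s:form}
\subsection{Network, Generation and Load Model}
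We use the model of \cite{ck}, which has no line limits. The vertices of $\mathcal G$ are buses, and line $(i,j)$ has susceptance $B_{ij}=B_{ji}>0$. Bus $i$ has load $p_i^l$ and produces $p_{i,t}\in[0,c_i]$ in round $t$, at cost $f_{i,t}(p_{i,t})$. The $n$ buses with $c_i>0$ are the generators. Put
\[
C=\sum_ic_i,\qquad \ell=\frac1C\sum_ip_i^l,\qquad\kappa=\min\{\ell,1-\ell\},
\]
so that $\ell$ is the load factor. Let $\nu^c=c/C$, and let $\nu^u$ be uniform on the generators.

\subsection{Online DC-OPF Formulation}
With voltage angles $\theta_{i,t}$, the nodal residuals are
\[
h_{i,t}=p_{i,t}-p_i^l-\sum_{j:(i,j)\in\mathcal E}B_{ij}(\theta_{i,t}-\theta_{j,t}).
\]
The angles cancel in the total $h_t=\sum_ih_{i,t}=\sum_ip_{i,t}-\ell C$. The range of the Laplacian of a connected graph is $\mathbf1^\perp$. Hence, when $h_t=0$, there is exactly one angle vector with zero slack angle for which every $h_{i,t}$ vanishes. These are the angles the grid takes, and we do not ask the buses to compute them within the round. The feasible dispatches form the set
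\[
\mathcal P=\Big\{p\in\prod_i[0,c_i]:\ \sum_ip_i=\ell C\Big\}.
\]

\subsection{Constrained Online Learning over Networks}
Bus $i$ sees $f_{i,t}$ after choosing $p_{i,t}$, and neighbours exchange messages once between rounds. Accordingly, a \textit{policy} chooses $p_{i,t}$ as a measurable function of the static data, a shared random seed, and the costs
\begin{equation}\label{cone}
\{f_{j,u}:\ u+\max\{1,d(i,j)\}\le t\}.
\end{equation}
Write $f_t(p)=\sum_if_{i,t}(p_i)$. The static regret and the violation are
\begin{align*}
\Reg(T)&=\sum_{t=1}^Tf_t(p_t)-\min_{p\in\mathcal P}\sum_{t=1}^Tf_t(p),\\
\Vio(T)&=\sum_{t=1}^T|h_t|.
\end{align*}
We denote a minimizer by $p^*$. The regret is that of \cite{ck}. The violation used there is $|\sum_th_t|$, which is at most $\Vio(T)$. A policy is \textit{balanced} if $h_t=0$ for all $t$ and all admissible costs, that is, if either violation is zero at every horizon.

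\section{Online Distributed Algorithms}\label{s:alg}
In the first algorithm, all buses compute a common feasible dispatch from information that is $D$ rounds old. They then correct it by pairwise trades based on more recent information.

Take $(\nu,\alpha)=(\nu^c,1/2)$ for convex costs and $(\nu,\alpha)=(\nu^u,1)$ for $\sigma$-strongly convex costs. Fix a hub and a coupling attaining \eqref{gamma}. Each pair $e=(i_e,k_e)$ with $\Pi_e>0$ is a \textit{unit}. It is the share $\eta_e=\Pi_e/\nu_{i_e}$ of generator $i_e$ and has capacity $c_e=\eta_ec_{i_e}$. Put $d_e=d(i_e,k_e)$ and $H=2ND$. Marginal costs and other signals are extended to units by $a_e=a_{i_e}$.

For a lag $s\ge1$, let $m_s=\lfloor s/(3r)\rfloor$ and $\varepsilon_s=2^{-m_s}$. Unit $e$ is \textit{active} at lag $s$ if $d_e\le s/3$ and $\mu_{k_e}\ge\varepsilon_s/N$. Set
\[
q^s_{ee'}=(M^{m_s})_{k_ek_{e'}}\big/\sqrt{\mu_{k_e}\mu_{k_{e'}}}
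\]
if both units are active, and $q^s_{ee'}=0$ otherwise.

Let $L$ bound the marginal costs. For convex costs, set $t_0=1$ and use the signal $\gamma_{i,t}=f'_{i,t}(p_{i,t})$ and the regularizer
\begin{equation}\label{r1}
R_{e,t}(y)=Lc_e\big(\sqrt{(r+d_e)t}+H\big)\,\varphi(y/c_e),
\end{equation}
where $\varphi(x)=\ln2+x\ln x+(1-x)\ln(1-x)\in[0,\ln2]$. For strongly convex costs, set $t_0=36H^2$ and use $\gamma_{i,t}=f'_{i,t}(p_{i,t})-\sigma p_{i,t}$ and
\begin{equation}\label{r2}
R_{e,t}(y)=\frac{\sigma t\,y^2}{2\eta_e}+\frac{\eta_eL^2}{\sigma}\,b(y/c_e),
\end{equation}
where $b(x)=-\ln(4x(1-x))\ge0$. In both cases let $\gamma_u=0$ for $u\le0$, let $G_t=\sum_{u\le t}\gamma_u$, and define
\[
Y_t(G)=\mathop{\rm argmin}_{0\le y_e\le c_e,\ \sum_ey_e=\ell C}\ \sum_e\big[G_ey_e+R_{e,t}(y_e)\big].
\]
Each $R'_{e,t}$ increases from $-\infty$ to $\infty$. So $Y_t(G)$ is interior, and it is found by solving one monotone scalar equation for the multiplier.

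\begin{algorithm}[t]
\caption{Balanced dispatch by bus $i$ in round $t$}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Common dispatch:} compute $y=Y_t(G_{t-D})$, the weights $w_e=1/R''_{e,t}(y_e)$, and $|w|=\sum_ew_e$.
\State \textbf{Trades:} for each $e$ with $i_e=i$, set $z_e=0$ if $t<t_0$, and otherwise
\[
z_e=\frac{w_e}{|w|}\sum_{s=1}^{D-1}\sum_{e'}w_{e'}\,q^s_{ee'}\,(\gamma_{e,t-s}-\gamma_{e',t-s}).
\]
\State \textbf{Generate} $p_{i,t}=\sum_{e:i_e=i}(y_e-z_e)$ and observe $\gamma_{i,t}$.
\State \textbf{Relay} $\gamma_{i,t}$ and all newly received signals to the neighbours.
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg} respects \eqref{cone}. Every bus knows $G_{t-D}$ in round $t$, and $q^s_{ee'}\ne0$ implies $d(i_e,i_{e'})\le s/3+m_sr+s/3\le s$.

\begin{remark}
Algorithm~\ref{alg} needs more communication than the method of \cite{ck}. Its messages contain up to $n$ scalars, and every bus must know the graph, the capacities and the total load. If these data are initially local, relaying them takes $D$ preliminary rounds, which add at most $LCD$ to the regret and $CD$ to the violation.
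\end{remark}

The second algorithm uses scalar messages and may start at any point within the generation limits. Partial sums of $p_{i,t}-p_i^l$ are pipelined up a breadth-first tree, and the totals are sent back down. With one scalar per line and direction, every bus then knows $h_{t-2D}$ in round $t$. Set $\lambda_t=2\sgn h_{t-2D}$ if $t>2D$ and $|h_{t-2D}|>6CD/\sqrt t$, and $\lambda_t=0$ otherwise. The update is
\begin{equation}\label{dead}
p_{i,t+1}=\mathbb P_{[0,c_i]}\Big[p_{i,t}-\frac{c_i}{3\sqrt t}\Big(\frac{f'_{i,t}(p_{i,t})}{L}+\lambda_t\Big)\Big].
\end{equation}
This is a delayed relative of Polyak's switching rule \cite{pol}.

\section{Regret Analysis}\label{s:reg}
We list the assumptions, state two general relations, and derive the main results from them.

\subsection{Assumptions}
\begin{assumption}\label{a1}
Each $f_{i,t}$ is convex and differentiable on $[0,c_i]$, with $|f'_{i,t}|\le L$.
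\end{assumption}
\begin{assumption}\label{a2}
The graph is connected, the loads are time-invariant, $n\ge2$, and $0<\ell<1$.
\end{assumption}
The analysis in \cite{ck} uses the same conditions, except for the last two, which only exclude cases where $\mathcal P$ has at most one point. The convex lower bound also uses a normalization.
\begin{assumption}\label{a3}
Every capacity satisfies $c_i\le C/2$.
\end{assumption}
If $c_i>C-c_i$, balance already confines $p_i$ to a subinterval of length $C-c_i$. Restricting bus $i$ to it, and absorbing its left end into the load, leaves the balanced problem unchanged and enforces Assumption~\ref{a3}.

\subsection{General Relations}
Let $\hat y_t=Y_t(G_t)$ and $\hat p_{i,t}=\sum_{e:i_e=i}\hat y_{e,t}$. This is the dispatch of a central operator who already knows the signals of round $t$. The first lemma compares Algorithm~\ref{alg} with it.

\begin{lemma}\label{l:up}
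Fix $t\ge t_0$, and suppose that all signals satisfy $|\gamma_{i,u}|\le L'$. Suppose also that each function $1/R''_{e,t}$ tends to $0$ at both ends of $(0,c_e)$, is $1/(HL')$-Lipschitz, and is bounded by some $\bar w_e\le\omega\Pi_e$. Then $p_t\in\mathcal P$, and for every $a$ with $\|a\|_\infty\le L$,
\[
\ip{a}{p_t-\hat p_t}\le LL'\Big(12\sum_e\bar w_ed_e+38\,\omega r\Big).
\]
\end{lemma}
\textit{Proof:} See Appendix~\ref{p:up}.\qed

The second lemma provides marginal costs that differ substantially between buses in hindsight. To each bus, at the moment it acts, its own cost looks like one price shared by the whole network.

\begin{lemma}\label{l:low}
Let $\nu$ be a probability vector with $\|\nu\|_\infty\le1/2$, and let $T\ge D$. Put $K_0=1/17000$ and $\Lambda=1+\log_2D$. There are random variables $g_{i,t}\in[-1,1]$ and $\lambda_t\in[-\Lambda,\Lambda]$, $t\le T$, with the following properties, where $X_i=\sum_tg_{i,t}$ and $\bar X=\sum_i\nu_iX_i$.
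\begin{enumerate}
\item[(a)] The families $(g,\lambda)$ and $(-g,-\lambda)$ have the same law.
\item[(b)] $\E[g_{i,t}\Psi]=\E[\lambda_t\Psi]$ for every bounded function $\Psi$ of $\{g_{j,u}:u+d(i,j)\le t\}$ and of independent randomness.
\item[(c)] $\sum_i\nu_i\,\E|X_i-\bar X|^{2\alpha}\ge K_0\,\Gamma_\alpha(\nu)\,T^\alpha$.
\item[(d)] $\Pr(|X_i|>x)\le2e^{-x^2/(2DT)}$ for $x>0$.
\end{enumerate}
\end{lemma}
\textit{Proof:} See Appendix~\ref{p:low}.\qed

\subsection{Main Results}
\begin{theorem}\label{th:cvx}
Under Assumptions~\ref{a1}--\ref{a2}, Algorithm~\ref{alg} with \eqref{r1} satisfies $p_t\in\mathcal P$ for all $t$. For every $T\ge1$, it has $\Vio(T)=0$ and
\[
\Reg(T)\le LC\big(20\,\Gamma_{1/2}(\nu^c)\sqrt T+2ND\big).
\]
\end{theorem}
\textit{Proof:} Write $\Gamma=\Gamma_{1/2}(\nu^c)$. Here $c_e=C\Pi_e$, and with $x=y/c_e$,
\[
\frac1{R''_{e,t}(y)}=\frac{c_e\,x(1-x)}{L(\sqrt{(r+d_e)t}+H)}.
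\]
This function vanishes at both ends and is $1/(HL)$-Lipschitz in $y$. So Lemma~\ref{l:up} applies with $L'=L$ and
\[
\bar w_e=\frac{C\Pi_e}{4L\sqrt{(r+d_e)t}},\qquad\omega=\frac{C}{4L\sqrt{rt}}.
\]
In particular $p_t\in\mathcal P$. Put $y^*_e=\eta_ep^*_{i_e}$, $R_t=\sum_eR_{e,t}$ for $t\ge1$, and $R_0=0$. Then
\begin{align*}
\Reg(T)&\overset{(a)}{\le}\sum_t\ip{\gamma_t}{p_t-\hat p_t}+\sum_t\ip{\gamma_t}{\hat p_t-p^*}\\
&\overset{(b)}{\le}\sum_t\frac{LC}{\sqrt t}\Big(3\sum_e\Pi_e\sqrt{d_e}+\frac{19}2\sqrt r\Big)+R_T(y^*)\\
&\overset{(c)}{\le}19\,LC\,\Gamma\sqrt T+LC\,(\Gamma\sqrt T+H)\ln2 .
\end{align*}
Step (a) is convexity. Step (b) uses Lemma~\ref{l:up} for the first sum. For the second it uses be-the-leader with $\phi_t(y)=\sum_e\gamma_{e,t}y_e+(R_t-R_{t-1})(y)$, together with $R_t\ge R_{t-1}$. Step (c) uses $\sum_{t\le T}t^{-1/2}\le2\sqrt T$ and $\sqrt{r+d_e}\le\sqrt r+\sqrt{d_e}$.\qed

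\begin{theorem}\label{th:sc}
Let Assumptions~\ref{a1}--\ref{a2} hold, and let every cost be $\sigma$-strongly convex. Then Algorithm~\ref{alg} with \eqref{r2} satisfies $p_t\in\mathcal P$ for all $t$, and for every $T\ge1$,
\[
\Reg(T)\le\frac{115L^2}{\sigma}\,n\,\Gamma_1(\nu^u)\ln\frac T\kappa+145N^2D^2LC.
\]
\end{theorem}
\textit{Proof:} Strong convexity and $|f'_{i,t}|\le L$ force $\sigma c_i\le2L$, so we take $L'=3L$. We have $\eta_e=n\Pi_e$ and $R_{e,t}(y)=\eta_eQ_{i_e}(y/\eta_e)$, where
\[
Q_i(p)=\sigma tp^2/2+(L^2/\sigma)\,b(p/c_i).
\]
Since $Q_i''=\sigma t+(L^2/\sigma)(p^{-2}+(c_i-p)^{-2})$, we get $|Q_i'''|\le2\sqrt\sigma\,(Q_i'')^{3/2}/L$. Thus $1/R''_{e,t}$ vanishes at both ends, and its derivative has absolute value
\[
|Q_i'''|/(Q_i'')^2\le2/(L\sqrt t)\le1/(HL')\qquad(t\ge t_0).
\]
Lemma~\ref{l:up} therefore applies for $t\ge t_0$, with $\omega=n/(\sigma t)$ and $\bar w_e=\omega\Pi_e$. Before $t_0$ there are no trades, so $p_t\in\mathcal P$ always.

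Let $\tilde f_t(p)=\ip{\gamma_t}{p}+\sigma\|p\|^2/2$. All units of a bus satisfy the same stationarity equation in $y_e/\eta_e$. Hence $\hat y_{e,t}=\eta_e\hat p_{i_e,t}$, and $\hat p_t$ minimizes $\sum_{u=1}^t\tilde f_u(p)+(L^2/\sigma)\sum_ib(p_i/c_i)$ over $\mathcal P$, where $i$ runs over the generators. Put $p'=(1-1/T)p^*+\ell c/T\in\mathcal P$. Concavity of $x(1-x)$ gives $b(p'_i/c_i)\le\ln(T/\kappa)$. Now
\begin{align*}
\Reg(T)&\overset{(a)}{\le}LC+\sum_t\big[\tilde f_t(p_t)-\tilde f_t(p')\big]\\
&\overset{(b)}{\le}LC+\frac{L^2n}\sigma\ln\frac T\kappa+\sum_t\ip{\nabla f_t(p_t)}{p_t-\hat p_t}\\
&\overset{(c)}{\le}(1+t_0)LC+\frac{L^2n}\sigma\Big(\ln\frac T\kappa+114\,\Gamma_1(\nu^u)\ln T\Big).
\end{align*}
Step (a) uses the Lipschitz bound and strong convexity. Step (b) uses be-the-leader with the barrier as $\phi_0$, convexity of $\tilde f_t$, and $\nabla\tilde f_t(p_t)=\nabla f_t(p_t)$. Step (c) bounds each term with $t<t_0$ by $LC$ and the others by Lemma~\ref{l:up}. Finally, $\Gamma_1\ge1$ and $t_0=144N^2D^2$.\qed

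\begin{theorem}\label{th:low}
Let Assumption~\ref{a2} hold.
\begin{enumerate}
\item[(i)] Under Assumption~\ref{a3}, for every $T\ge D$ there is a random sequence of linear costs satisfying Assumption~\ref{a1} on which every policy has
\[
\E\Reg(T)+L\Lambda\,\E\Vio(T)\ge\tfrac12K_0\kappa\,LC\,\Gamma_{1/2}(\nu^c)\sqrt T.
\]
\item[(ii)] Let $0<\sigma\max_ic_i\le L/2$. There is a $k_0$, independent of $T$, with the following property. For every $T\ge2^{k_0}$ there is a random sequence of $\sigma$-strongly convex quadratic costs satisfying Assumption~\ref{a1} on which every balanced policy has
\[
\E\Reg(T)\ge\frac{K_0L^2}{32\sigma}\,n\,\Gamma_1(\nu^u)\big(\lfloor\log_2T\rfloor-k_0\big).
\]
\end{enumerate}
In both cases the costs do not depend on the policy's actions.
\end{theorem}
\textit{Proof:} (i) Apply Lemma~\ref{l:low} with $\nu=\nu^c$ and $\alpha=1/2$, and set $f_{i,t}(p)=Lg_{i,t}p$. By part (b) and $\E\lambda_t=0$,
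\[
\E\sum_tf_t(p_t)=L\sum_t\E[\lambda_t(h_t+\ell C)]\ge-L\Lambda\,\E\Vio(T).
\]
Let $a_i=\sgn(X_i-\bar X)$ and $\bar a=\sum_i\nu_ia_i$. The dispatch $p_i=c_i(\ell-\frac\kappa2(a_i-\bar a))$ lies in $\mathcal P$, and its total cost is
\[
LC\Big(\ell\bar X-\frac\kappa2\sum_i\nu_i|X_i-\bar X|\Big).
\]
Take expectations, and use $\E\bar X=0$ and part (c).

(ii) All vectors are now indexed by the generators. For $k\ge k_0$, where $2^{k_0}\ge D$, epoch $k$ consists of rounds $2^k+1,\dots,2^{k+1}$. In it we use an independent copy of Lemma~\ref{l:low} with $\nu=\nu^u$, $\alpha=1$ and horizon $2^k$. Denote its sums by $X^k$, and put
\[
U^k=(X^k-\bar X^k\mathbf1)\,\mathbb I\{\|X^k\|_\infty\le2^{2k/3}\}.
\]
By (a), $\E U^k=0$. By (d), the truncation occurs with probability at most $2n\exp(-2^{k/3}/(2D))$, while $\|X^k-\bar X^k\mathbf1\|^2\le n4^k$. So for large $k_0$, part (c) gives
\begin{equation}\label{trunc}
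\E\|U^k\|^2\ge K_0\,n\,\Gamma_1(\nu^u)\,2^{k-1}.
\end{equation}
Define $\bar p^{k_0}=\ell c$ and $\bar p^{k+1}=\bar p^k-LU^k/(4\sigma2^k)$. Each step has zero sum and sup norm at most $L2^{-k/3}/(2\sigma)$. After enlarging $k_0$, every $\bar p^k$ therefore lies in $\mathcal P$.

Let $K=\lfloor\log_2T\rfloor$. In each epoch $k<K$, use the cost
\[
f_t(p)=\tfrac L2\ip{g_t}{p-\bar p^k}+\tfrac\sigma2\|p-\bar p^k\|^2 .
\]
Use $\frac\sigma2\|p-\bar p^{k_0}\|^2$ up to round $2^{k_0}$, and $\frac\sigma2\|p-\bar p^K\|^2$ after round $2^K$. All marginal costs are at most $L$ in absolute value. The earlier epochs, which determine $\bar p^k$, count as independent randomness in (b). Hence a balanced policy has
\[
\E\ip{g_t}{p_t-\bar p^k}=\E[\lambda_t\ip{\mathbf1}{p_t-\bar p^k}]=0,
\]
and its expected total cost is nonnegative.

Let $F_k=\sum_{t\le2^k}f_t$, so that $F_{k_0}(\bar p^{k_0})=0$. The quadratic $F_{k+1}$ has Hessian $\sigma2^{k+1}I$. At $\bar p^k$ its value is $F_k(\bar p^k)$ and its gradient is $\nabla F_k(\bar p^k)+\frac L2X^k$. Since $\ip{X^k}{U^k}=\|U^k\|^2$,
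\begin{align*}
F_{k+1}(\bar p^{k+1})={}&F_k(\bar p^k)-\frac{L\ip{\nabla F_k(\bar p^k)}{U^k}}{4\sigma2^k}\\
&-\frac{L^2\|U^k\|^2}{16\sigma2^k}.
\end{align*}
The middle term has mean zero, because $U^k$ is centred and independent of the past. By \eqref{trunc}, each epoch lowers $\E F_k(\bar p^k)$ by at least $K_0L^2n\Gamma_1(\nu^u)/(32\sigma)$. The fixed dispatch $\bar p^K$ has total cost $F_K(\bar p^K)$, which proves the claim.\qed

\begin{corollary}
Under Assumptions~\ref{a1}--\ref{a3} and for $T\ge N^2D^2$, the minimax expected regret $\Reg^*(T)$ of balanced policies satisfies
\[
\frac{K_0\kappa}2\le\frac{\Reg^*(T)}{LC\,\Gamma_{1/2}(\nu^c)\sqrt T}\le22 .
\]
For $\sigma$-strongly convex costs with $\sigma\max_ic_i\le L/2$ and all sufficiently large $T$, it is within absolute constant factors of $L^2\sigma^{-1}n\,\Gamma_1(\nu^u)\ln T$.
\end{corollary}

The last theorem shows that the factor $\Gamma_{1/2}$ is caused by the balance requirement.

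\begin{theorem}\label{th:free}
Under Assumptions~\ref{a1}--\ref{a2}, the update \eqref{dead} satisfies $|h_t|\le19CD/\sqrt t$ for all $t$. For every $T\ge1$,
\[
\Reg(T)\le5LC\sqrt T,\qquad\Vio(T)\le38CD\sqrt T.
\]
\end{theorem}
\textit{Proof:} Put $x_{i,t}=p_{i,t}/c_i$, $\epsilon_t=h_t/C\in[-1,1]$ and $\delta_t=1/(3\sqrt t)$. Then $|\epsilon_{t+1}-\epsilon_t|\le1/\sqrt t$. For $t>2D$ this gives
\[
|\epsilon_t-\epsilon_{t-2D}|\le2\big(\sqrt{t-1}-\sqrt{t-1-2D}\big)\le6D/\sqrt t,
\]
and therefore $\lambda_th_t\ge0$ for all $t$. Each $x_{i,t}$ follows projected gradient descent on $[0,1]$ with gradients bounded by $3$. Its linearized regret is at most $\frac1{2\delta_T}+\frac92\sum_t\delta_t\le\frac92\sqrt T$ \cite{zink}. Multiplying by $Lc_i$ and summing over $i$ gives
\[
\Reg(T)+L\sum_t\lambda_th_t\le\tfrac92LC\sqrt T,
\]
which proves the regret bound.

We prove $|\epsilon_t|\le19D/\sqrt t$ by induction, the case $t=1$ being clear. If $|\epsilon_t|\le12D/\sqrt t$, then $|\epsilon_{t+1}|\le13D/\sqrt t\le19D/\sqrt{t+1}$. If $\epsilon_t>12D/\sqrt t$, then $t>144D^2$ and $\lambda_t=2$. Hence $x_{i,t+1}\le\max\{x_{i,t}-\delta_t,0\}\le(1-\delta_t)x_{i,t}$ for every generator, and
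\[
0<\epsilon_{t+1}\le(1-\delta_t)\epsilon_t\le\epsilon_t\sqrt{t/(t+1)}.
\]
The negative case is the same with $1-x_{i,t}$ in place of $x_{i,t}$. Summing over $t$ bounds $\Vio(T)$.\qed

\begin{remark}
The order $\sqrt T$ of this violation cannot be reduced. If $\Gamma_{1/2}(\nu^c)\ge20/(K_0\kappa)$, then by Theorem~\ref{th:low}(i) every policy with regret at most $5LC\sqrt T$ has worst-case expected violation at least $K_0\kappa C\,\Gamma_{1/2}(\nu^c)\sqrt T/(4\Lambda)$.
\end{remark}

\section{Examples}\label{s:ex}
We now evaluate the invariant analytically. Let $\Phi_\alpha(\nu)=\min_v\sum_i\nu_id(i,v)^\alpha$.

\begin{proposition}\label{prop}
Let $\|\nu\|_\infty\le1/2$.
\begin{enumerate}
\item[(a)] $\Gamma_\alpha(\nu)\le3\Phi_\alpha(\nu)\le3D^\alpha$.
\item[(b)] Let $W$ be symmetric, stochastic and $1$-local, with $\|W-\mathbf1\mathbf1^\top/N\|\le1-\rho$ and $0<\rho<1$. Then $\Gamma_\alpha(\nu)\le14N\|\nu\|_\infty\,\rho^{-\alpha/2}$.
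\item[(c)] If $\mathcal G$ is planar, then $\Gamma_\alpha(\nu)=\Theta(\Phi_\alpha(\nu))$, with absolute constants.
\end{enumerate}
\end{proposition}
\textit{Proof:} See Appendix~\ref{p:prop}.\qed

By (a), the leading term in Theorem~\ref{th:cvx} is never of larger order than the relaying baseline. By (b), the leading terms in Theorems~\ref{th:cvx} and~\ref{th:sc} are $O(LN\max_ic_i\,\rho^{-1/4}\sqrt T)$ and $O(L^2\sigma^{-1}N\rho^{-1/2}\ln T)$. These are the rates known for consensus \cite{wan}, without the logarithms in $N$ and with an exact coupling constraint.

In the following examples every bus has a unit generator. A path has $\Gamma_{1/2}=\Theta(N^{1/2})$, and a square grid has $\Gamma_{1/2}=\Theta(N^{1/4})$. A bounded-degree expander has $\Gamma_\alpha=\Theta(1)$ but $\Phi_\alpha=\Theta((\ln N)^\alpha)$, so hubs on a single bus are not always enough.

Finally, consider a star with one feeder of $\lfloor\sqrt N\rfloor$ buses attached to its centre. By (a), $\Gamma_{1/2}$ and $\Gamma_1$ are $O(1)$, so the optimal regrets have order $N\sqrt T$ and $N\ln T$. However, $D=\Theta(\sqrt N)$. Every admissible $W$ also has $\rho=O(1/N)$, as the Rayleigh quotient of the position along the feeder shows. Bounds in terms of either $D$ or $\rho$ thus lose factors of at least $N^{1/4}$ and $N^{1/2}$, respectively, in the two cost classes.

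\section{Conclusion}\label{s:con}
Online distributed DC-OPF can be solved with exact balance in every round. Over long horizons, the best regret on each network is determined by the invariant \eqref{gamma}, for both convex and strongly convex costs. We have not optimized the constants. Short horizons, the sharp dependence on the load factor, the least message size that attains the optimum, and line limits remain open.

\appendices
\section{Auxiliary Lemmas}\label{p:aux}
\begin{lemma}\label{l:conc}
Let $(\mu,M,r)$ be a hub. If $\mu(A)\ge1/9$, then $\sum_k\mu_kd(k,A)^\alpha\le3r^\alpha$. Consequently, if $\psi$ is $1$-Lipschitz for the metric $d^\alpha$ and has $\mu$-median $0$, then its positive and negative parts each have $\mu$-mean at most $3r^\alpha$.
\end{lemma}
\textit{Proof:} Let $A'=\{k:d(k,A)>mr\}$. The block of $M^m$ indexed by $A\times A'$ is zero. Testing \eqref{pow} on $\sqrt\mu$ restricted to $A$ and to $A'$ gives $\mu(A)\mu(A')\le2^{-m}\sqrt{\mu(A)\mu(A')}$. So $\mu(A')\le9\cdot4^{-m}$, and
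\[
\sum_k\mu_kd(k,A)\le r\sum_{m\ge0}\min\{1,9\cdot4^{-m}\}\le3r.
\]
Jensen's inequality handles $\alpha=1/2$. For the last claim, take $A=\{\psi\le0\}$ and $A=\{\psi\ge0\}$.\qed

For a probability vector $\nu$, define
\[
S_\alpha=\max_{A:\ \nu(A)\ge1/2}\ \sum_i\nu_id(i,A)^\alpha .
\]
Let $\tau\le D$ be the least integer $r\ge0$ for which some $r$-local matrix $M_0$ has $\|M_0-J_\nu\|\le1/4$.

\begin{lemma}\label{l:str}
If $\|\nu\|_\infty\le1/2$, then $\tau\ge1$ and
\[
S_\alpha/6\le\Gamma_\alpha(\nu)\le S_\alpha+4\tau^\alpha .
\]
\end{lemma}
\textit{Proof:} Take a $\tau$-local $M_0$ as in the definition. Symmetrizing does not increase its distance to $J_\nu$, so assume that it is symmetric. By Weyl's inequality, its top eigenvalue $\vartheta$ is at least $3/4$ and the others lie in $[-1/4,1/4]$. Write a unit top eigenvector as $\zeta=a\sqrt\nu+\zeta^\perp$, with $a\ge0$ and $\zeta^\perp\perp\sqrt\nu$. The component of $(M_0-J_\nu)\zeta$ orthogonal to $\sqrt\nu$ is $\vartheta\zeta^\perp$. Hence $\|\zeta^\perp\|\le1/3$ and $a^2\ge8/9$.

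If $\tau=0$, then $M_0$ is diagonal and $\zeta$ is a coordinate vector. Some $\nu_i$ is then at least $8/9$, which is excluded. So $\tau\ge1$.

Put $\mu_k=\zeta_k^2$, and let $\Sigma$ be a diagonal sign matrix with $\Sigma\zeta=\sqrt\mu$. Then $(\mu,\Sigma M_0\Sigma/\vartheta,\tau)$ is a hub. Whenever $\nu(A)\ge1/2$,
\[
\sqrt{\mu(A)}\ge a\sqrt{\nu(A)}-\|\zeta^\perp\|\ge1/3 .
\]
Let $\psi$ be $1$-Lipschitz for $d^\alpha$, shifted to have $\nu$-median $0$. Both $A_-=\{\psi\le0\}$ and $A_+=\{\psi\ge0\}$ have $\nu$-mass at least $1/2$. By Lemma~\ref{l:conc},
\begin{align*}
\sum_i(\nu_i-\mu_i)\psi_i&\le\sum_i\nu_id(i,A_-)^\alpha+\sum_i\mu_id(i,A_+)^\alpha\\
&\le S_\alpha+3\tau^\alpha .
\end{align*}
Kantorovich--Rubinstein duality gives the upper bound on $\Gamma_\alpha$.

For the lower bound, take an optimal hub $(\mu,M,r)$ and coupling $\Pi$, and let $\nu(A)\ge1/2$. Put $\psi=d(\cdot,A)^\alpha$, and let $m\ge0$ be a $\mu$-median of $\psi$. Since $\psi=0$ on $A$ and $\nu(A)\ge\nu(A^c)$,
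\[
\sum_i\nu_i\psi_i\le\sum_i\nu_i|\psi_i-m|\le\sum_{i,k}\Pi_{ik}d(i,k)^\alpha+6r^\alpha ,
\]
where the last step uses the coupling and Lemma~\ref{l:conc}.\qed

\begin{remark}
Theorems~\ref{th:cvx} and~\ref{th:sc} hold for any hub and coupling, with $\Gamma_\alpha$ replaced by their cost in \eqref{gamma}. Appendix~\ref{p:low} proves Lemma~\ref{l:low}(c) with $S_\alpha+4\tau^\alpha$ in place of $\Gamma_\alpha$. So the hub built above is optimal up to a constant. It can be computed offline by semidefinite programming, and the coupling by linear programming.
\end{remark}

\section{Proof of Lemma~\ref{l:up}}\label{p:up}
\textit{Feasibility.} Each $q^s$ is symmetric, so $\sum_ez_e=0$. For active units, \eqref{pow} gives $|q^s_{ee'}-1|\le\varepsilon_s/(\varepsilon_s/N)=N$. Using $D\le N-1$ and then the hypotheses on $1/R''_{e,t}$,
\begin{align*}
|z_e|&\le2(D-1)(N+1)L'w_e\le HL'w_e\\
&\le\min\{y_e,\,c_e-y_e\}.
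\end{align*}
Thus every unit stays within its limits, and $p_t\in\mathcal P$.

\textit{Linearization.} Let $\Delta=\sum_{s=0}^{D-1}\gamma_{t-s}$. For $x\in[0,1]$ put
\[
y(x)=Y_t(G_{t-D}+x\Delta),\qquad F(x)=\sum_ea_ey_e(x),
\]
and $w_e(x)=1/R''_{e,t}(y_e(x))$. These are smooth by the implicit function theorem. A bar over $a$ or $\Delta$ denotes the $w(x)$-weighted mean. The quantity $G_{e,t-D}+x\Delta_e+R'_{e,t}(y_e(x))$ is the same for all $e$, and $\sum_ey_e(x)$ is constant. Differentiating gives $y_e'=-w_e(\Delta_e-\bar\Delta)$. Hence
\begin{align*}
F'&=-\sum_ew_e(a_e-\bar a)(\Delta_e-\bar\Delta),\\
F''&=-\sum_ew_e'(a_e-\bar a)(\Delta_e-\bar\Delta).
\end{align*}
The derivatives of the means drop out of $F''$ because they multiply sums equal to zero. We have $|w_e'|\le w_e|\Delta_e-\bar\Delta|/(HL')$, $\sum_ew_e\le\omega$ and $|\Delta_e|\le DL'$. Since $H\ge2D^2$,
\[
|F''|\le\frac{2L}{HL'}\,\omega D^2L'^2\le LL'\omega .
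\]

From now on $w=w(0)$. For a matrix $q$ indexed by units, let
\[
\mathcal B[q](a,v)=\frac1{|w|}\sum_{e,e'}w_ew_{e'}q_{ee'}\,a_e(v_e-v_{e'}),
\]
and write $1$ for the all-ones matrix. Then $F'(0)=-\mathcal B[1](a,\Delta)$ and $\ip a{p_t-\hat p_t}=F(0)-F(1)-\sum_ea_ez_e$. Also $\mathcal B[1](a,\gamma_t)$ is $|w|$ times a covariance, so it is at most $LL'\omega$. Taylor's formula gives
\begin{equation}\label{tay}
\ip a{p_t-\hat p_t}\le\tfrac32LL'\omega+\sum_{s=1}^{D-1}\mathcal B[1-q^s](a,\gamma_{t-s}).
\end{equation}

\textit{The error at lag $s$.} By scaling, let $\|a\|_\infty,\|v\|_\infty\le1$. Put $\tilde w_k=\sum_{e:k_e=k}w_e$, so that $\tilde w_k\le\omega\mu_k$. The total weight of the inactive units is at most
\[
I_s=\sum_e\bar w_e\,\mathbb I\{s<3d_e\}+\omega\varepsilon_s .
\]
Pairs containing an inactive unit contribute at most $4I_s$ to $\mathcal B[1-q^s](a,v)$.

For a vector $u$ on the units with $\|u\|_\infty\le1$, let $u^\sharp_k=\mu_k^{-1/2}\sum w_eu_e$. The sum runs over active units with $k_e=k$, and $u^\sharp_k=0$ if there are none. Then $\|u^\sharp\|^2\le\sum_{k:\mu_k>0}\tilde w_k^2/\mu_k\le\omega|w|$. For two such vectors $u$ and $\tilde u$,
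\begin{align*}
\Big|\sum_{e,e'\text{ active}}&w_ew_{e'}(q^s_{ee'}-1)u_e\tilde u_{e'}\Big|\\
&=\big|\ip{u^\sharp}{(M^{m_s}-J_\mu)\tilde u^\sharp}\big|\le\varepsilon_s\,\omega|w| .
\end{align*}
Apply this with $(u_e,\tilde u_e)=(a_ev_e,1)$ and with $(u_e,\tilde u_e)=(a_e,v_e)$. Active pairs thus contribute at most $2\omega\varepsilon_s$. Since $\sum_s\varepsilon_s\le6r$,
\[
\sum_{s\ge1}(4I_s+2\omega\varepsilon_s)\le12\sum_e\bar w_ed_e+36\,\omega r .
\]
Substituting in \eqref{tay} and using $r\ge1$ proves the lemma.\qed

\section{Proof of Lemma~\ref{l:low}}\label{p:low}
We give two constructions. Each specifies prices $\lambda_t$ and $\sigma$-fields $\mathcal F_{i,t}$ such that
\begin{equation}\label{nest}
\mathcal F_{j,u}\subseteq\mathcal F_{i,t}\quad\text{whenever }u+d(i,j)\le t .
\end{equation}
We then set $g_{i,t}=\E[\lambda_t\mid\mathcal F_{i,t}]$. Part (b) follows, since all the $g_{j,u}$ appearing in it are $\mathcal F_{i,t}$-measurable. In both constructions $(g,\lambda)$ is an odd function of symmetric inputs, which gives (a). Also, $X_i$ is a sum of independent centred terms, one per block of rounds. Each term is bounded by the length of its block, which is at most $D$, so Hoeffding's inequality gives (d).

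It remains to bound $V=\sum_i\nu_i\E|X_i-\bar X|^{2\alpha}$. The first construction achieves $V\ge S_\alpha T^\alpha/48$, and the second achieves $V\ge\tau^\alpha T^\alpha/4000$. The larger of these is at least $(S_\alpha+4\tau^\alpha)T^\alpha/16048$, so (c) follows from Lemma~\ref{l:str}.

\subsection{Distant Generators}
Let $A$ attain $S_\alpha$, and put $A_k=\{i:2^k\le d(i,A)<2^{k+1}\}$ for $k\ge0$. Keep the nonempty $A_k$ in one residue class of $k$ modulo $3$, chosen to carry at least a third of the sum defining $S_\alpha$.

For each kept $k$, cut the rounds into blocks of length $b_k=\lceil2^{k-1}\rceil$, the last possibly shorter. Give every block an independent uniform sign. Let $\lambda_t$ be the sum, over kept $k$, of the signs of the blocks containing $t$. Then $|\lambda_t|\le\Lambda$. Let $\mathcal F_{i,t}$ be generated by the signs of the blocks whose scale $k$ and first round $t'$ satisfy $t'+d(i,A_k)\le t$. The triangle inequality gives \eqref{nest}.

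Scale $k$ contributes to $g_{i,t}$ only if $d(i,A_k)\le b_k-1<2^{k-1}$. This forces $2^{k-1}<d(i,A)<5\cdot2^{k-1}$. These ranges are disjoint for the kept scales. Hence $|g_{i,t}|\le1$, and $X_i=0$ on $A$.

If $i$ lies in a kept $A_k$, then $g_{i,t}$ is always the current sign at scale $k$. Complete blocks cover at least $T/2$ rounds, so
\[
\E X_i^2\ge\frac{b_kT}2\ge\frac{d(i,A)T}8,\qquad\E|X_i|\ge\frac{\sqrt{d(i,A)T}}4,
\]
the second bound by Khintchine's inequality. Since $X$ vanishes on $A$ and $\nu(A)\ge1/2$, the triangle and Cauchy--Schwarz inequalities give
\begin{align*}
\sum_i\nu_i|X_i-\bar X|&\ge\sum_i\nu_i|X_i|,\\
\sum_i\nu_i(X_i-\bar X)^2&\ge\frac12\sum_i\nu_iX_i^2 .
\end{align*}
Therefore $V\ge S_\alpha T^\alpha/48$ for both values of $\alpha$.

\subsection{Slow Averaging}
The distance in operator norm from $J_\nu$ to the subspace of $(\tau-1)$-local matrices exceeds $1/4$. The dual of the operator norm is the trace norm. So there is a matrix $\Xi$ of trace norm $1$ with $\sqrt\nu^{\top}\Xi\sqrt\nu>1/4$ and $\Xi_{ij}=0$ whenever $d(i,j)<\tau$. Its singular value decomposition gives vectors $u_i,v_i\in\R^N$ with
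\[
\Xi_{ij}=\ip{u_i}{v_j},\qquad\sum_i\|u_i\|^2=\sum_i\|v_i\|^2=1 .
\]
Put $\bar u=\sum_i\sqrt{\nu_i}\,u_i$, $\bar v=\sum_i\sqrt{\nu_i}\,v_i$ and $\zeta=\bar u/\|\bar u\|$. Then $\|\bar u\|,\|\bar v\|\le1$ and $\ip{\bar u}{\bar v}>1/4$.

For $0\le s<\tau$, let $P_{i,s}$ be the orthogonal projection onto the span of $\{u_j:d(i,j)\le s\}$. It fixes $u_i$ and annihilates $v_i$. Define
\[
x_i=\frac1\tau\sum_{s=0}^{\tau-1}P_{i,s}\zeta,\qquad\bar x=\sum_i\nu_ix_i,
\]
and $\chi=(\sum_i\nu_i\|x_i-\bar x\|^2)^{1/2}$. We claim that $\chi>1/25$.

We have $\ip{x_i}{u_i}=\ip\zeta{u_i}$ and $\ip{x_i}{v_i}=0$. Multiplying by $\sqrt{\nu_i}$, summing, and applying Cauchy--Schwarz gives
\[
\|\bar u\|\le\ip{\bar x}{\bar u}+\chi,\qquad\ip{\bar x}{\bar v}\le\chi .
\]
Since $\bar x$ is an average of orthogonal projections of $\zeta$, convexity gives $\|\bar x\|^2\le\ip{\bar x}\zeta$. Hence $\|\zeta-\bar x\|^2\le1-\ip{\bar x}\zeta\le\chi/\|\bar u\|$, and
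\[
\tfrac14<\|\bar u\|\ip\zeta{\bar v}\le\|\bar u\|\big(\chi+\|\zeta-\bar x\|\big)\le\chi+\sqrt\chi .
\]
This proves the claim.

Now use $m=\lfloor T/\tau\rfloor\ge T/(2\tau)$ consecutive blocks of length $\tau$. Block $b$ starts in round $t_b$ and has an independent standard Gaussian vector $\xi_b\in\R^N$. Put $\lambda_t=\sgn\ip\zeta{\xi_b}$ in block $b$, and $\lambda_t=0$ in any remaining rounds. Let $\mathcal F_{i,t}$ be generated by the variables $\ip{u_j}{\xi_b}$ with $t_b+d(i,j)\le t$. Then \eqref{nest} holds, and for $0\le s<\tau$,
\[
g_{i,t_b+s}=\E\big[\sgn\ip\zeta{\xi_b}\,\big|\,P_{i,s}\xi_b\big].
\]
The vector $(I-P_{i,s})\xi_b$ is centred and independent of $P_{i,s}\xi_b$, so
\[
\E[g_{i,t_b+s}\,\xi_b]=P_{i,s}\,\E[\xi_b\sgn\ip\zeta{\xi_b}]=\sqrt{2/\pi}\,P_{i,s}\zeta .
\]
Let $Z_i$ be the contribution of block $b$ to $X_i-\bar X$. Then $\E[Z_i\xi_b]=\sqrt{2/\pi}\,\tau(x_i-\bar x)$. Bessel's inequality and $|Z_i|\le2\tau$ give
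\[
\E Z_i^2\ge\frac{2\tau^2}\pi\|x_i-\bar x\|^2,\qquad\E|Z_i|\ge\frac\tau\pi\|x_i-\bar x\|^2 .
\]
The contributions of different blocks are i.i.d.\ and symmetric. For $\alpha=1$, adding variances gives $V\ge\tau T/(625\pi)$. For $\alpha=1/2$, inequality \eqref{khin} gives $V\ge\sqrt{\tau T}/(1250\pi)$. Both are at least $\tau^\alpha T^\alpha/4000$.\qed

\section{Proof of Proposition~\ref{prop}}\label{p:prop}
(a) A hub on a single bus gives $\Gamma_\alpha\le\Phi_\alpha+1$, and $\Phi_\alpha\ge1/2$.

(b) Let $\mu$ be uniform and $r=\lceil\rho^{-1/2}\rceil$. The Chebyshev polynomial $\mathsf T_r$ is bounded by $1$ on $[-1,1]$ and satisfies $\mathsf T_r(1/(1-\rho))\ge1+r^2\rho\ge2$. So $M=\mathsf T_r(W/(1-\rho))/\mathsf T_r(1/(1-\rho))$ defines a hub. Let $\psi$ be $1$-Lipschitz for $d^\alpha$, with $\mu$-median $0$. Since $\nu\le N\|\nu\|_\infty\mu$, Lemma~\ref{l:conc} gives
\[
\sum_i(\nu_i-\mu_i)\psi_i\le3(N\|\nu\|_\infty+1)r^\alpha .
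\]
By duality, $\Gamma_\alpha\le7N\|\nu\|_\infty r^\alpha$. Finally, $r\le2\rho^{-1/2}$.

(c) By (a) and Lemma~\ref{l:str}, it suffices to show $\Phi_\alpha=O(S_\alpha)$. Let $R$ be the least radius of a ball with $\nu$-mass at least $1/2$. Then $\Phi_\alpha\le R^\alpha+S_\alpha$, so we may assume $R\ge1$.

We use padded decompositions \cite{kpr,agg}. There is an absolute $\beta>0$ such that, for every planar graph and every $\Delta>0$, some random partition into parts of $d$-diameter at most $\Delta$ has the following property: each ball of radius $\beta\Delta$ lies in a single part with probability at least $1/2$. Call the centre of a ball that does so padded.

Take $\Delta=R/2$, and fix a partition whose padded vertices have mass at least $1/2$. Every part has mass below $1/2$, by the minimality of $R$. Repeatedly merge the two lightest groups until at most three remain. Each group still has mass at most $1/2$, and one contains padded mass at least $1/6$. Taking $A$ to be its complement gives $S_\alpha\ge(\beta R/2)^\alpha/6$.\qed

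\end{document}
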